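# The Sharp Converse to the Coding Theorem for Arbitrary Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** At rates above capacity, the error probability on a memoryless channel tends to one, provided that the Rényi capacity of some order greater than 1 is finite. On infinite alphabets it may happen that all these capacities are infinite while the Shannon capacity $C$ is finite, and then this strong converse can fail.

We determine exactly how much of it survives. For every memoryless channel, the error probability at rate $R>C$ is asymptotically at least $e^{-C/R}$, and a single channel attains this bound at all such rates. Hence the $\varepsilon$-capacity always equals $C$ for $\varepsilon\le 1/e$, and the constant $1/e$ cannot be improved. At fixed block length we obtain a converse that depends on the channel only through $C$, and that replaces the factor $1/(1-\varepsilon)$ in Fano's inequality by one extra channel use and a logarithmic term. We also give a formula for the $\varepsilon$-capacity of every memoryless channel, and show that with feedback in $r$ rounds the sharp threshold is $e^{-r}$.

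## I. Introduction

The capacity of a memoryless channel is the largest rate at which the probability of a decoding error can be made to vanish. A basic question is whether anything is gained by tolerating a fixed error probability instead. For finite alphabets, Wolfowitz [1] showed that the answer is no. Arimoto [2] later gave a proof that amounts to using Rényi divergence of order $\alpha>1$ and letting $\alpha$ decrease to $1$.

Van Erven and Harremoës [3] develop the theory of Rényi divergence on arbitrary measurable spaces. They show that, for general inputs and finitely many outputs, the capacity of every order equals a minimax redundancy, and Nakiboğlu [4] has removed the restriction on the outputs. Arimoto's argument therefore applies to any channel with a finite capacity of some order greater than $1$. However, as is pointed out in [3], Kullback-Leibler divergence is in general the limit of Rényi divergence only *from below*: it may be finite while all higher orders are infinite. This paper determines what follows from order $1$ alone.

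### A. Weak, Medium and Strong Converses

Let $\varepsilon_n(R)$ be the infimum of the average error probability over all codes of length $n$ with $M\ge e^{nR}$ messages, and let
$$C_\varepsilon=\sup\{R \mid \limsup_{n\to\infty}\varepsilon_n(R)\le\varepsilon\}$$
be the *$\varepsilon$-capacity*. By Fano's inequality [5], any code with error probability $\varepsilon$ satisfies
$$\ln M\le\frac{nC+\ln 2}{1-\varepsilon}. \tag{1}$$
This gives the *weak converse* $\liminf_n\varepsilon_n(R)\ge 1-C/R$. The right-hand side vanishes as $R\downarrow C$, so it does not determine $C_\varepsilon$ for any $\varepsilon>0$. The *strong converse* is the statement that $\varepsilon_n(R)\to1$ for all $R>C$. Its quantitative versions [6], [7] involve further features of the channel, such as the alphabet size or the variance of the information density.

The study of arbitrary alphabets goes back to Augustin [8]. The strong converse is false in this generality, but $C_\varepsilon=C$ remains true for all sufficiently small $\varepsilon$. Beck and Csiszár [9] call such a statement a *medium converse*. To our knowledge, the exact range of $\varepsilon$ has not been determined before.

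### B. The Constant $1/e$

Our main result is that every memoryless channel satisfies
$$\liminf_{n\to\infty}\varepsilon_n(R)\ge e^{-C/R}\qquad\text{for all }R>C, \tag{2}$$
and that there is a channel for which equality holds for all $R>C$. It follows that
$$C_\varepsilon=C\quad(0\le\varepsilon\le 1/e),\qquad\quad C_\varepsilon\le\frac{C}{\ln(1/\varepsilon)}\quad(1/e<\varepsilon<1), \tag{3}$$
and neither statement can be improved.

The threshold $1/e$ also appears at fixed block length. Every code with error probability $\varepsilon<1/e$ satisfies
$$\ln M\le (n+1)C+\ln\frac{2+2(n+1)C}{1/e-\varepsilon}. \tag{4}$$
This uses no more information about the channel than (1) does, and it is of interest for finite alphabets as well. For example, with $n=1000$, $C=1$ and $\varepsilon=0.1$, the bound (1) is about $1112$ and the bound (4) is about $1010$.

For $\varepsilon>1/e$ the $\varepsilon$-capacity is no longer a function of $C$. We show that it is always given by
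$$C_\varepsilon=\sup\Big\{R\;\Big|\;\limsup_{n\to\infty}\,\inf_\pi\,\Pr\big(S_n(\pi)\le nR\big)\le\varepsilon\Big\}, \tag{5}$$
where $S_n(\pi)$ is the sum of $n$ independent copies of the information density for the input distribution $\pi$. The general formula of Verdú and Han [10] optimizes over all distributions on input sequences. In (5) the optimization is over distributions on a single letter.

The constant $1/e$ comes from an inequality for sums of nonnegative random variables that was conjectured by Samuels [11] and Feige [12] and has recently been proved [13]–[15]. That inequality is not ours, but we include a proof so that nothing below depends on these preprints. We did not have access to [8] and [9] while writing. We claim no novelty for the existence of some positive threshold, for the fact that the strong converse can fail, or for the existence of a criterion for it to hold.

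### C. Outline

Section II fixes the notation and recalls three standard facts. In Section III we prove an inequality for log-likelihood ratios of product distributions and deduce (4). Section IV treats the asymptotics, where Rényi divergences of orders just below $1$ take over the role that orders above $1$ play in Arimoto's proof. They lead first to (5) and then to a refinement of (2). Section V contains the proof of the Samuels-Feige inequality. The counterexamples in Section VI show that the bounds are sharp.

> **Summary**
>
> *Product distributions (Thm 1).* With probability at least $1/e$, the log-likelihood ratio of $P^n$ against $Q^n$ is at most $K+\ln(2+2K)$, where $K=(n+1)D(P\|Q)$.
>
> *Fixed block length (Thm 2).* The bound (4) holds for $\varepsilon<1/e$. A similar bound holds for $\varepsilon<e^{-r}$ if feedback is used in $r$ rounds.
>
> *Independent inputs are optimal (Thm 3).* The $\varepsilon$-capacity of every memoryless channel is given by (5).
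>
> *The sharp converse (Thm 4).* For $R>C$,
> $$\liminf_n\varepsilon_n(R)\ge e^{-\tau/(R-C+\tau)}\ge e^{-C/R},$$
> where $\tau\in[0,C]$ measures the failure of Rényi information to converge uniformly as $\alpha\uparrow1$.
>
> *Counterexamples (Section VI).* Theorem 4 is tight for all values of $C$, $\tau$ and $R$. The threshold $e^{-r}$ is sharp for every $r$. With unrestricted feedback, Fano's inequality is asymptotically tight.

## II. Definitions

All logarithms are natural. We write $D(P\|Q)$ for Kullback-Leibler divergence and
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}\,d\mu$$
for Rényi divergence. The latter is nonnegative and nondecreasing in $\alpha>0$, and tends to $D(P\|Q)$ as $\alpha\uparrow1$ [3, Thms 3, 5, 8].

If $P\ll Q$, then the *log-likelihood ratio* of $P$ against $Q$ is the random variable $Z=\ln(dP/dQ)$, always considered under $P$. It satisfies
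$$\mathbf E Z=D(P\|Q),\qquad \mathbf E e^{-Z}\le1,\qquad \mathbf Ee^{-sZ}=e^{-sD_{1-s}(P\|Q)}\quad(0<s<1). \tag{6}$$
We will often use the nonnegative convex function
$$\phi(z)=e^{-z}-1+z.$$

A *channel* is a nonempty family $\{W_x\mid x\in\mathcal X\}$ of probability distributions on a measurable space $\mathcal Y$. An *input distribution* $\pi$ is a distribution on $\mathcal X$ with finite support. It determines a pair $(X,Y)$ with $X\sim\pi$ and $Y\sim W_X$, and we write $\pi W$ for the distribution of $Y$. The *information density*
$$i_\pi=\ln\frac{dW_X}{d(\pi W)}(Y)$$
is the log-likelihood ratio of $P_{XY}$ against $P_X\times P_Y$. We put
$$I(\pi)=\mathbf E\, i_\pi,\qquad I_\alpha(\pi)=D_\alpha(P_{XY}\|P_X\times P_Y),\qquad C=\sup_\pi I(\pi).$$
We assume that $C<\infty$, since otherwise every rate is achievable.

A *code* of length $n$ consists of codewords $x(1),\dots,x(M)\in\mathcal X^n$ and disjoint decoding events $A_1,\dots,A_M\subseteq\mathcal Y^n$. Message $m$ produces the output distribution $P_m=W_{x_1(m)}\times\dots\times W_{x_n(m)}$, and the error probability is $\varepsilon=\frac1M\sum_m(1-P_m(A_m))$.

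In a *code with $r$ rounds*, the block is divided in advance into $r$ consecutive parts. Each input may be any measurable, countably valued function of the message and the outputs in earlier parts. Ordinary codes are the case $r=1$.

We shall need three standard facts. The first is that capacity equals minimax redundancy [16], [4]:
$$C=\min_Q\,\sup_x D(W_x\|Q). \tag{7}$$
We denote a minimizer by $Q_{\rm opt}$. The second is Shannon's random coding bound [17]: for all $\pi$, $M$ and $\lambda$ there is a code with
$$\varepsilon\le\Pr(S_n(\pi)\le\lambda)+Me^{-\lambda}. \tag{8}$$
By the law of large numbers, this implies $\varepsilon_n(R)\to0$ for $R<C$. The third is the usual threshold converse [10], [18], here with several reference distributions.

**Lemma 1.** *Consider a code with output distributions $P_m\ll Q_m$, where at most $N$ of the distributions $Q_1,\dots,Q_M$ are distinct. Let $S_m$ be the log-likelihood ratio of $P_m$ against $Q_m$. Then, for any $\lambda$,*
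$$\frac1M\sum_m\Pr(S_m\le\lambda)\le\varepsilon+\frac{Ne^\lambda}{M}.$$

*Proof.* Splitting the event $\{S_m\le\lambda\}$ according to $A_m$ gives
$$\Pr(S_m\le\lambda)\le 1-P_m(A_m)+e^\lambda Q_m(A_m). \tag{9}$$
Since the $A_m$ are disjoint, $\sum_mQ_m(A_m)\le N$. ∎

## III. Fixed Block Length

### A. Log-Likelihood Ratios of Product Distributions

A log-likelihood ratio may exceed its mean with probability close to one. The next theorem shows that, for a product distribution, a small margin suffices to prevent this. For $\delta\ge1$, let
$$\kappa_{n,\delta}=\Big(1-\frac1{n+\delta}\Big)^n\ \ge\ \Big(\frac n{n+1}\Big)^n>\frac1e.$$
For $K\ge0$, let $\Lambda(K)$ be the unique $\lambda\ge0$ with $\lambda-\ln(1+\lambda)=K$. The function $\Lambda$ is increasing, and
$$\Lambda(K)\le K+\ln(2+2K). \tag{10}$$
Indeed, $\ln(2+2K)\le1+K$, so the number $\lambda=K+\ln(2+2K)$ satisfies $1+\lambda\le2+2K$ and hence $\lambda-\ln(1+\lambda)\ge K$.

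**Theorem 1 (Product Distributions).** *Let $P=P_1\times\dots\times P_n$ and $Q=Q_1\times\dots\times Q_n$, and suppose that $d=\max_kD(P_k\|Q_k)<\infty$. Then, for any $\delta\ge1$, the log-likelihood ratio $S$ of $P$ against $Q$ satisfies*
$$\Pr\Big(S\le\delta\,\Lambda\Big(d+\frac{D(P\|Q)}{\delta}\Big)\Big)\ge\kappa_{n,\delta}.$$
*In particular, $S\le\Lambda(D(P\|Q)+d)$ with probability greater than $1/e$.*

The proof requires the following result, to which we return in Section V.

**Proposition 1 (Samuels-Feige Inequality [13]–[15]).** *Let $V_1,\dots,V_n$ be independent nonnegative random variables with means at most $\mu>0$. Then, for any $\delta\ge1$,*
$$\Pr\Big(\sum_k(V_k-\mathbf EV_k)<\delta\mu\Big)\ge\kappa_{n,\delta}.$$

Log-likelihood ratios are not bounded from below, so Proposition 1 does not apply to them directly. We will majorize them by variables that are bounded from below and have nearly the same means.

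*Proof of Theorem 1.* We may assume that $d>0$. Put
$$K=d+D(P\|Q)/\delta,\qquad\lambda=\Lambda(K),\qquad t=\ln(1+\lambda),\qquad L=t-K/\lambda,$$
so that $K+t=\lambda$. Then $\phi(-t)=K$ and $\phi'(-t)=-\lambda$, and convexity gives
$$\phi(z)\ge K-\lambda(z+t)=-\lambda(z+L)\qquad\text{for all }z.$$
Taking $z=0$ shows that $L\ge0$.

Write $S=\sum_kZ_k$, where the $Z_k$ are the independent log-likelihood ratios of the factors, and define
$$V_k=Z_k+L+\phi(Z_k)/\lambda.$$
Then $V_k\ge0$ and $V_k\ge Z_k+L$. By (6) we have $\mathbf E\phi(Z_k)\le D(P_k\|Q_k)$, and therefore
$$\mathbf EV_k\le(1+1/\lambda)D(P_k\|Q_k)+L\le(1+1/\lambda)d+L=:\mu.$$
It follows that
$$S\le\sum_k(V_k-L)\le\sum_k(V_k-\mathbf EV_k)+(1+1/\lambda)D(P\|Q).$$
By Proposition 1, with probability at least $\kappa_{n,\delta}$ the right-hand side is less than
$$\delta\mu+(1+1/\lambda)D(P\|Q)=\delta\big((1+1/\lambda)K+L\big)=\delta(K+t)=\delta\lambda.\qquad∎$$

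### B. Hypothesis Testing and Coding

Combining Theorem 1 with (9) and (10) gives a converse to Stein's lemma that holds at every sample size and contains no variance term.

**Corollary 1.** *Let $K=(n+1)D(P\|Q)<\infty$ and $\varepsilon<1/e$. Then every event $A$ with $P^n(A)\ge1-\varepsilon$ satisfies*
$$Q^n(A)\ge\frac{1/e-\varepsilon}{2+2K}\,e^{-K}.$$

For codes we obtain the following bounds. The case $r=1$ of the second one is (4).

**Theorem 2 (Converse for Fixed Block Length).** *Let $\delta\ge1$. Every code of length $n$ with $M$ messages and error probability $\varepsilon<\kappa_{n,\delta}$ satisfies*
$$\ln M\le(n+\delta)C+\delta\ln\Big(2+\frac{2(n+\delta)C}{\delta}\Big)+\ln\frac1{\kappa_{n,\delta}-\varepsilon}. \tag{11}$$
*Every code with $r$ rounds and error probability $\varepsilon<e^{-r}$ satisfies*
$$\ln M\le(n+r)C+r\ln\big(2+2(n+1)C\big)+\ln\frac1{e^{-r}-\varepsilon}. \tag{12}$$

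*Proof.* We apply Lemma 1 with $Q_m=Q_{\rm opt}^n$ and $N=1$. By (7) and Theorem 1, every message satisfies $\Pr(S_m\le\lambda)\ge\kappa_{n,\delta}$ for $\lambda=\delta\Lambda((n+\delta)C/\delta)$. Hence $\kappa_{n,\delta}\le\varepsilon+e^\lambda/M$, and (11) follows by (10).

Now suppose there are $r$ rounds, of lengths $n_1,\dots,n_r$. Then $S_m=\sum_k\ln(dW_{X_k}/dQ_{\rm opt})(Y_k)$. Given the message and the earlier rounds, the outputs in round $j$ have a product distribution. By Theorem 1, with conditional probability at least $1/e$ this round contributes at most $\Lambda((n_j+1)C)$ to $S_m$. Thus $\Pr(S_m\le\lambda)\ge e^{-r}$ for $\lambda=\sum_j\Lambda((n_j+1)C)$, and (12) follows in the same way. ∎

**Example 1.** Suppose that one of $M$ distributions is to be identified from $n$ independent observations, and that all of them have Kullback-Leibler divergence at most $c$ from a common distribution $Q$. This is the problem of decoding a repetition code on a channel with $C\le c$. By (4), any fixed error probability below $1/e$ requires
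$$(n+1)c\ge\ln M-\ln\ln M-O(1)$$
as $M\to\infty$, even if the distributions change with $M$. Fano's inequality only gives $nc\ge(1-\varepsilon)\ln M-\ln2$.

*Remark 1.* Theorem 1 also applies to quantum states. Let $\rho$ and $\sigma$ have orthonormal eigenbases $(u_i)$ and $(v_j)$, with eigenvalues $\rho_i$ and $\sigma_j$. The distributions $P(i,j)=\rho_i|\langle u_i,v_j\rangle|^2$ and $Q(i,j)=\sigma_j|\langle u_i,v_j\rangle|^2$ of Nussbaum and Szkoła [19] satisfy $D(P\|Q)=D(\rho\|\sigma)$, and tensor products of states give product distributions. For a test $0\le T\le1$, write $v_j=(1-T)v_j+Tv_j$ and apply Minkowski's inequality on the set where $\rho_i\le e^\lambda\sigma_j$. This gives
$$\sqrt{\Pr(S\le\lambda)}\le\sqrt{\operatorname{tr}\rho(1-T)}+\sqrt{e^\lambda\operatorname{tr}\sigma T},$$
which can be used in place of (9). Averaging over messages by concavity of the square root, we find that Corollary 1 holds for quantum states, and that (4) holds for classical-quantum channels with $C=\inf_\sigma\sup_xD(\rho_x\|\sigma)$. In both cases $1/e-\varepsilon$ is replaced by $(e^{-1/2}-\sqrt\varepsilon)^2$.

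## IV. The $\varepsilon$-Capacity

### A. Independent Inputs Are Optimal

Define
$$G_n(R)=\inf_\pi\Pr(S_n(\pi)\le nR).$$
Up to a negligible term, this is the error probability that (8) guarantees for random codes with independent, identically distributed letters. It turns out that no code does better, at any rate and on any channel.

**Theorem 3 (Independent Inputs).** *For all $R>0$ and $\gamma>0$ there is an $n_0$, depending only on $R$, $\gamma$ and $C$, such that*
$$G_n(R-\gamma)-\gamma\le\varepsilon_n(R)\le G_n(R+\gamma)+\gamma\qquad\text{for all }n\ge n_0.$$
*Consequently, (5) holds for every $\varepsilon\in[0,1)$.*

For finite alphabets one would sort the codewords by their types. This is impossible here, because different codewords need not have any letters in common. Instead we sort them by finitely many Rényi divergences, of orders $1-1/n,\dots,1-J/n$. Given a distribution $Q$ on $\mathcal Y$, define the *profiles* of a word $x\in\mathcal X^n$ and of an input distribution $\pi$ by
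$$v_j(x)=\frac1n\sum_{k=1}^nD_{1-j/n}(W_{x_k}\|Q),\qquad v_j(\pi)=\mathbf E_{X\sim\pi}\,D_{1-j/n}(W_X\|Q)\qquad(j=1,\dots,J).$$

**Lemma 2.** *For all $R\in\mathbb R$, $\gamma>0$ and $c<\infty$ there exist $J$, $\xi>0$ and $n_0>J$ with the following property. Suppose that $n\ge n_0$, that $\sup_xD(W_x\|Q)\le c$, and that $|v_j(x)-v_j(\pi)|\le\xi$ for $j=1,\dots,J$. Let $S$ be the log-likelihood ratio of $W_{x_1}\times\dots\times W_{x_n}$ against $Q^n$, and let $S'$ be that of $P_{XY}^n$ against $(\pi\times Q)^n$. Then*
$$\Pr\big(S'\le n(R-\gamma)\big)\le\Pr(S\le nR)+\gamma.$$

*Proof.* Let $H=e^{-S/n}$ and $H'=e^{-S'/n}$. Choose a continuous function $\chi:[0,\infty)\to[0,1]$ that equals $0$ up to $e^{-R}$ and $1$ from $e^{-R+\gamma}$ onwards. It is sufficient to show that $\mathbf E\chi(H')\le\mathbf E\chi(H)+\gamma$.

Let $f(h)=\sum_{j=0}^Jf_jh^j$ be a polynomial with $|f-\chi|\le\gamma/4$ on $[0,2]$. For $h>2$ we have $|f(h)-\chi(h)|\le Bh^J$, where $B=1+\sum_j|f_j|$. By (6), $\mathbf EH^n\le1$, so that $\mathbf E[H^J\mathbf 1_{\{H>2\}}]\le2^{J-n}$. Hence
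$$|\mathbf Ef(H)-\mathbf E\chi(H)|\le\gamma/4+B2^{J-n},$$
and the same holds for $H'$.

It remains to compare moments. By (6), for $1\le j\le J$,
$$\mathbf EH^j=e^{-jv_j(x)},\qquad\mathbf E(H')^j=\big(\mathbf Ee^{-a(X)}\big)^n,$$
where $a(X)=\frac jnD_{1-j/n}(W_X\|Q)\in[0,jc/n]$. Jensen's inequality and $e^{-a}\le1-a+a^2/2$ give
$$e^{-jv_j(\pi)}\le\mathbf E(H')^j\le e^{-jv_j(\pi)}\,e^{(jc)^2/(2n)}.$$
Altogether,
$$|\mathbf E\chi(H')-\mathbf E\chi(H)|\le\frac\gamma2+2B\,2^{J-n}+\sum_{j=1}^J|f_j|\big(j\xi+e^{(jc)^2/(2n)}-1\big).$$
This is at most $\gamma$ if $\xi$ is small and $n$ is large. ∎

A difficulty remains. The profiles depend on $Q$, whereas $Q$ should be close to the output distribution of the selected codewords, and this changes when we sort them. We resolve this by sorting repeatedly until the output distribution stabilizes. Such increment arguments are familiar from wringing [20] and from regularity lemmas [21].

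*Proof of Theorem 3.* By (8) we have $\varepsilon_n(R)\le G_n(R+\gamma)+2e^{-n\gamma}$, which proves the second inequality.

For the first inequality, assume that $\gamma\le1/2$, and put $\eta=\gamma^2$ and $c=C+\ln(1/\eta)$. Take $J$ and $\xi$ from Lemma 2, applied with $R-\gamma$ in place of $R$. Consider any code with $M\ge e^{nR}$ messages and error probability $\varepsilon$. Choose a message $m$ and a position $k$ independently and uniformly, and let $X=x_k(m)$ and $Y\sim W_X$. For a nonempty set $B$ of messages, let $\pi_B$ be the distribution of $X$ given $m\in B$, and define
$$Q_B=(1-\eta)\,\pi_BW+\eta\, Q_{\rm opt}.$$
Then $D(W_x\|Q_B)\le c$ for all $x$, so profiles relative to $Q_B$ lie in $[0,c]^J$. Partition this set into at most $(1+c/\xi)^J$ boxes with sides of length at most $\xi$.

We construct partitions $\mathcal P_0,\mathcal P_1,\dots$ of the set of messages. The partition $\mathcal P_0$ is trivial. To obtain $\mathcal P_{l+1}$, split every cell $B\in\mathcal P_l$ according to the box that contains the profile of the codeword relative to $Q_B$. Let $B_l$ denote the cell of $\mathcal P_l$ that contains $m$. By the chain rule and the data processing inequality,
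$$\sum_{l\ge0}\mathbf E\,D(\pi_{B_{l+1}}W\|\pi_{B_l}W)=\sum_{l\ge0}I(B_{l+1};Y\mid B_l)\le I(m;Y)\le I(X;Y)\le C.$$
So one of the terms with $l\le C/\eta$ is at most $\eta$. Fix such an $l$, and write $B=B_l$ and $B'=B_{l+1}$. Then
$$\mathbf E\,D(\pi_{B'}W\|Q_B)\le\eta-\ln(1-\eta)\le3\eta. \tag{13}$$
Moreover, $\mathcal P_l$ has at most $N=(1+c/\xi)^{JC/\eta}$ cells, a number that does not depend on $n$.

Now fix a message $m$, and with it the cells $B'\subseteq B$. Relative to $Q_B$, the profile of $\pi_{B'}$ is the average of the profiles of the codewords in $B'$. It is therefore within $\xi$ of the profile of $x(m)$. Let $S_m$ be the log-likelihood ratio of $P_m$ against $Q_B^n$. Lemma 2 gives
$$\Pr\big(S'\le n(R-2\gamma)\big)\le\Pr\big(S_m\le n(R-\gamma)\big)+\gamma.$$
Here $S'=S_n(\pi_{B'})+U$, where $U$ is the log-likelihood ratio of $(\pi_{B'}W)^n$ against $Q_B^n$. By (6), the negative part of $U$ has mean at most $1$. Markov's inequality, applied to the positive part, therefore gives
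$$\Pr(U>n\gamma)\le\frac{D(\pi_{B'}W\|Q_B)+1/n}{\gamma}.$$
Consequently,
$$G_n(R-3\gamma)\le\Pr\big(S_n(\pi_{B'})\le n(R-3\gamma)\big)\le\Pr\big(S_m\le n(R-\gamma)\big)+\gamma+\frac{D(\pi_{B'}W\|Q_B)+1/n}{\gamma}.$$
Averaging over $m$, and using Lemma 1 and (13), we find that
$$G_n(R-3\gamma)\le\varepsilon+Ne^{-n\gamma}+4\gamma+\frac1{n\gamma}\le\varepsilon+5\gamma$$
for all sufficiently large $n$. Since $G_n$ is nondecreasing, the first inequality follows upon replacing $\gamma$ by $\gamma/5$.

Finally, (5) follows because $\gamma$ is arbitrary, both $\varepsilon_n$ and $G_n$ are nondecreasing in $R$, and both tend to $0$ for $R<0$. ∎

### B. The Sharp Converse

For every fixed $\pi$, the information $I_\alpha(\pi)$ increases to $I(\pi)$ as $\alpha\uparrow1$. The convergence need not be uniform in $\pi$, and we measure this by
$$\tau=\lim_{\alpha\uparrow1}\,\sup_\pi\big(I(\pi)-I_\alpha(\pi)\big).$$
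The limit exists by monotonicity, and $0\le\tau\le C$.

**Theorem 4 (Sharp Converse).** *For every channel and every $R>C$,*
$$\liminf_{n\to\infty}\varepsilon_n(R)\ge\exp\Big(-\frac{\tau}{R-C+\tau}\Big)\ge e^{-C/R}. \tag{14}$$
*Consequently, $C_\varepsilon=C$ for $0\le\varepsilon\le1/e$, and*
$$C_\varepsilon\le C-\tau+\frac\tau{\ln(1/\varepsilon)}\le\frac C{\ln(1/\varepsilon)}\qquad\text{for }1/e<\varepsilon<1.$$

*Proof.* Fix $\mu>\tau$, and choose $s\in(0,1/2]$ so small that
$$\sup_\pi\big(I(\pi)-I_{1-s}(\pi)\big)+sC^2/2\le\mu.$$
For any $\pi$, decompose the information density as $i_\pi=U+V$, with
$$U=\frac{1-e^{-si_\pi}}s,\qquad V=\frac{\phi(si_\pi)}s\ge0.$$
By (6), the variance of $U$ is at most $\mathbf Ee^{-2si_\pi}/s^2\le1/s^2$, and
$$\mathbf EU=\frac{1-e^{-sI_{1-s}(\pi)}}s\ge I_{1-s}(\pi)-\frac{sC^2}2. \tag{15}$$
Hence $\mathbf EV=I(\pi)-\mathbf EU\le\mu$.

For independent copies $(U_k,V_k)$ of $(U,V)$ we have
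$$S_n(\pi)\le nC+\sum_k(U_k-\mathbf EU_k)+\sum_k(V_k-\mathbf EV_k).$$
Let $0<\gamma<(R-C)/2$ and $\delta=n(R-C-2\gamma)/\mu$, which is at least $1$ for large $n$. By Chebyshev's inequality, the first sum exceeds $n\gamma$ with probability at most $1/(ns^2\gamma^2)$. By Proposition 1, the second sum is less than $n(R-C-2\gamma)$ with probability at least $\kappa_{n,\delta}$. Neither bound depends on $\pi$, so
$$G_n(R-\gamma)\ge\kappa_{n,\delta}-\frac1{ns^2\gamma^2}\;\longrightarrow\;\exp\Big(-\frac\mu{R-C-2\gamma+\mu}\Big).$$
Now apply Theorem 3 and let $\gamma\downarrow0$ and $\mu\downarrow\tau$. This proves the first inequality in (14), and the second holds because $\tau\le C$.

Since $e^{-C/R}>1/e$, no rate above $C$ is achievable with $\varepsilon\le1/e$. The bound for larger $\varepsilon$ follows by solving (14) for $R$. ∎

To evaluate $\tau$ it is enough to look at the tails of the log-likelihood ratios. We write $z_+=\max\{z,0\}$.

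**Lemma 3.** *Suppose that $W_x\ll Q$ for all $x$, and let $Z_x$ be the log-likelihood ratio of $W_x$ against $Q$. Then*
$$\tau\le\lim_{T\to\infty}\,\sup_x\mathbf E(Z_x-T)_+.$$

*Proof.* Let $0<s<1$ and $T>0$. The equality in (15) shows that $\mathbf EU\le I_{1-s}(\pi)$, so that $I(\pi)-I_{1-s}(\pi)\le\mathbf E\phi(si_\pi)/s$.

We have $\phi(sz)\le s^2e^{-z}$ for $z<0$, by comparing power series, and $\phi(sz)\le2s^2T^2$ for $0\le z\le2T$. Since also $\phi'\le1$, it follows from (6) that
$$I(\pi)-I_{1-s}(\pi)\le\mathbf E(i_\pi-2T)_++s(2T^2+1).$$
Furthermore, $i_\pi=Z_X-Z'$, where $Z'$ is the log-likelihood ratio of $\pi W$ against $Q$, and $\mathbf E(-Z'-T)_+\le\mathbf Ee^{-Z'-T}\le e^{-T}$. Hence
$$\mathbf E(i_\pi-2T)_+\le\sup_x\mathbf E(Z_x-T)_++e^{-T}.$$
Take the supremum over $\pi$, and let first $s\downarrow0$ and then $T\to\infty$. ∎

**Example 2.** Suppose that $\sup_xD_\alpha(W_x\|Q)<\infty$ for some $Q$ and some $\alpha>1$, as is the case when either alphabet is finite. Then $(z-T)_+\le e^{(\alpha-1)(z-T)}/(\alpha-1)$ implies that $\tau=0$. Thus (14) contains the strong converses of Wolfowitz and Arimoto.

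### C. A Dichotomy

Conditions for the strong converse on arbitrary alphabets were already given by Augustin [8]. We record the following criterion because it is a quick consequence of Theorem 3.

**Corollary 2.** *Let $w(t)=t\sup_\pi\Pr(i_\pi>t)$. If $w(t)\to0$ as $t\to\infty$, then $\varepsilon_n(R)\to1$ for every $R>C$. Otherwise, $\liminf_n\varepsilon_n(R)<1$ for every $R>0$, however large.*

*Proof.* Suppose that $w(t)\to0$. Replacing each term of $S_n(\pi)$ by its minimum with $n$ changes the sum with probability at most $w(n)$. The truncated terms have mean at most $C$. By (6), their second moment is at most $2+2\int_0^nw(t)\,dt=o(n)$. Chebyshev's inequality gives $G_n(R)\to1$ for all $R>C$, and Theorem 3 applies.

Alternatively, suppose that $\Pr(i_{\pi_j}>t_j)\ge a/t_j$ for some $a>0$ and $t_j\to\infty$. Take $n=\lfloor t_j/(R+2)\rfloor$. With probability at least $1-e^{-a/(R+2)}-o(1)$, some term of $S_n(\pi_j)$ exceeds $n(R+2)$. By (6), the probability that some $n-1$ of the terms have a sum below $-n$ is at most $ne^{-n}$. Hence $G_n(R+1)\le e^{-a/(R+2)}+o(1)$ along this sequence, and the claim follows from (8). ∎

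## V. Sums of Nonnegative Random Variables

In this section we prove Proposition 1. The comparison with chains in Lemma 5 is the method by which Vlassis and Thomas [13] proved a conjecture of Gaffke. The final step is a variant of Grünbaum's inequality [22], and its use for this purpose is due to [14], [15].

Let $\omega,\omega',\omega_0,\omega_1,\dots$ be independent standard exponential variables, and for $a\ne0$ let $f_a$ be the density of $a\omega$. For a random variable $U$ that is independent of $\omega$ and $\omega'$, write
$$U[a]=\mathbf Ef_a(-U),\qquad U[a,b]=\mathbf E(f_a*f_b)(-U).$$
These are the densities at $0$ of $U+a\omega$ and $U+a\omega+b\omega'$. By Fubini's theorem, exponential terms may be moved between $U$ and the brackets; for example, $(U+a\omega)[b]=U[a,b]=U[b,a]$.

For $a,b>0$, the function $(a+b)(f_a*f_{-b})(s)$ equals $e^{-s/a}$ for $s\ge0$ and $e^{s/b}$ for $s<0$. Conditioning on $U$ therefore gives
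$$\Pr(U+a\omega\ge0)-\Pr(U-b\omega\ge0)=(a+b)\,U[a,-b]>0. \tag{16}$$
Similarly, if $U$ has a density, then
$$\Pr(U+a\omega\ge0)-\Pr(U\ge0)=a\,U[a]. \tag{17}$$

**Lemma 4.** *Suppose that $U$ has a log-concave density. Let $b>0$, $x>0$ and $x\ge y\ne0$. Then*
$$U[x,-b]\;U[y]\ge U[y,-b]\;U[x].$$

*Proof.* Let $u$ be the density of $-U$, and let $\tilde u(s)=\mathbf Eu(s-b\omega)$. Then $U[x]=\int uf_x$ and $U[x,-b]=\int\tilde uf_x$, and likewise for $y$.

For $s>t$ and $h>0$, log-concavity gives $u(s-h)u(t)\ge u(t-h)u(s)$. Hence $\tilde u(s)u(t)-\tilde u(t)u(s)\ge0$. Direct inspection shows that also $f_x(s)f_y(t)-f_x(t)f_y(s)\ge0$ for $s>t$. The integral over $\{s>t\}$ of the product of these two differences is $U[x,-b]U[y]-U[y,-b]U[x]$. ∎

Since convolution preserves log-concavity, Lemma 4 applies to every nonzero linear combination of independent exponential variables.

Now let $1=a_0\ge a_1\ge\dots\ge a_n>0$, and let $b_0=1$ and $b_1,\dots,b_n>0$. For $A\subseteq\{0,\dots,k\}$ define
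$$T_k(A)=\sum_{i\in\{0,\dots,k\}\setminus A}a_i\omega_i-\sum_{i\in A}b_i\omega_i,\qquad F_k(A)=\Pr(T_k(A)\ge0).$$
The function $F_k$ is decreasing, with $F_k(\emptyset)=1$ and $F_k(\{0,\dots,k\})=0$.

A *chain* on $\{1,\dots,k\}$ is a sequence $\emptyset=A_0\subset\dots\subset A_k=\{1,\dots,k\}$ with $|A_j|=j$. We extend it by $A_{k+1}=\{0,\dots,k\}$. The corresponding *chain distribution* gives probability $F_k(A_j)-F_k(A_{j+1})$ to the set $A_j$, for $j=0,\dots,k$.

**Lemma 5.** *Let a random subset of $\{1,\dots,n\}$ contain each $i$ independently with probability $a_i/(a_i+b_i)$. Then its distribution is stochastically dominated, in the inclusion order, by a mixture of chain distributions.*

*Proof.* We add the elements one at a time, starting from the trivial case $k=0$. Write $a=a_{k+1}$, $b=b_{k+1}$ and $p=a/(a+b)$. It is sufficient to consider a set that is drawn from one chain distribution on $\{1,\dots,k\}$, and to which $k+1$ is added independently with probability $p$.

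For $j=0,\dots,k+1$, put $A_j'=A_j\cup\{k+1\}$, $T_j=T_k(A_j)$ and $q_j=\Pr(T_j\ge0)$, and let
$$q_j^+=F_{k+1}(A_j)=\Pr(T_j+a\omega\ge0),\qquad q_j^-=F_{k+1}(A_j')=\Pr(T_j-b\omega\ge0).$$
By (16) and (17),
$$\rho_j:=\frac{q_j^+-q_j}{q_j^+-q_j^-}=p\,\frac{T_j[a]}{T_j[a,-b]}.$$
We have $\rho_0=0$, because $q_0^+=q_0=1$, and $\rho_{k+1}=1$, because $q_{k+1}=q_{k+1}^-=0$.

For $j\le k$, let $i$ be the element of $A_{j+1}\setminus A_j$. Then $T_j=U+a_i\omega_i$ and $T_{j+1}=U-b_i\omega_i$, where $U$ is independent of $\omega_i$. Lemma 4, applied to $U+a\omega$ with $x=a_i$ and $y=-b_i$, gives
$$T_j[a,-b]\;T_{j+1}[a]\ge T_{j+1}[a,-b]\;T_j[a],$$
which says that $\rho_{j+1}\ge\rho_j$. So there is a random index $L\in\{0,\dots,k\}$ with $\Pr(L<j)=\rho_j$.

Consider the mixture, over $L$, of the distributions of the chains
$$A_0,\dots,A_L,\;A_L',\dots,A_k'.$$
Under this mixture, the probability of containing $A_j$ is $(1-\rho_j)q_j^++\rho_jq_j^-=q_j$. Hence the intersection with $\{1,\dots,k\}$ has the original chain distribution.

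The probability of the set $A_j'$ under the mixture is
$$\rho_{j+1}(q_j^--q_{j+1}^-)=p\,(a_i+b_i)\,\frac{T_{j+1}[a]\;T_{j+1}[a_i,-b]}{T_{j+1}[a,-b]}\ge p\,(a_i+b_i)\,T_{j+1}[a_i]=p\,(q_j-q_{j+1}).$$
Here both equalities use (16), and the inequality is Lemma 4 for $T_{j+1}$ with $x=a_i\ge a=y$. Thus, given any value of the intersection with $\{1,\dots,k\}$, the element $k+1$ is present with probability at least $p$. This is the required domination. ∎

*Proof of Proposition 1.* The variables $Y_k=1+(V_k-\mathbf EV_k)/\mu$ are nonnegative with mean $1$, and we have to show that $\Pr(\sum_kY_k\ge n+\delta)\le1-\kappa_{n,\delta}$.

Every distribution on $[0,\infty)$ with mean $1$ is a mixture of such distributions on at most two points [23, Lemma 14.4]. So we may assume that each $Y_k$ takes at most two values. Constant variables may be deleted, because $\kappa_{n,\delta}$ is nonincreasing in $n$: with $y=n+\delta$, the derivative of $\ln\kappa_{n,\delta}$ is $\ln(1-1/y)+n/(y(y-1))\le0$. After reordering, $Y_k$ takes the values $1-a_k$ and $1+b_k$, the latter with probability $a_k/(a_k+b_k)$, where the $a_k$ and $b_k$ are as above.

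For $A\subseteq\{1,\dots,n\}$, let $y_k=1+b_k$ if $k\in A$ and $y_k=1-a_k$ otherwise. The sets $A$ with $\sum_ky_k\ge n+\delta$ form an increasing family. Under a chain distribution, the probability of this family is either $0$ or $F_n(A)$, where $A$ is the first set of the chain that belongs to it. By Lemma 5, it is therefore sufficient to prove $F_n(A)\le1-\kappa_{n,\delta}$ for every $A$ in the family.

Put $y_0=0$ and
$$\zeta=\frac{\sum_{k=0}^ny_k\omega_k}{\sum_{k=0}^n\omega_k}.$$
Then $F_n(A)=\Pr(\zeta\le1)$. The variable $\zeta$ is a linear function of a uniformly distributed point in an $n$-dimensional simplex, and
$$\mathbf E\zeta\ge\frac{n+\delta}{n+1}\ge1.$$
By the Brunn-Minkowski inequality, $g(t)=\Pr(\zeta>t)^{1/n}$ is concave on $[0,\max_ky_k]$. This interval contains $1$ in its interior, so $g(0)=1$ and $g(1)=1-s$ for some $s\in(0,1)$. A supporting line of $g$ at $1$ takes the value $1$ at some $t_0\in[0,1)$. Bounding $g$ by $1$ before $t_0$ and by the positive part of this line after $t_0$, we get
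$$\mathbf E\zeta=\int_0^\infty g(t)^n\,dt\le t_0+\frac{1-t_0}{s(n+1)}.$$
Since $\mathbf E\zeta\ge1$ and $0\le t_0<1$, this implies $1/(s(n+1))\ge\mathbf E\zeta$. Hence $s\le1/(n+\delta)$, and $\Pr(\zeta>1)=(1-s)^n\ge\kappa_{n,\delta}$. ∎

## VI. Counterexamples

### A. Theorem 4 cannot be improved

Fix $c>0$. Let both alphabets consist of all nonempty binary strings. For a string $u$ of length $\ell$, define
$$Q(u)=\frac{2^{-\ell}}{\ell(\ell+1)},\qquad p_\ell=\min\Big\{1,\frac c{\ln(1/Q(u))}\Big\}.$$
The *lottery channel* delivers its input $u$ with probability $p_\ell$, and otherwise outputs a string drawn from $Q$. By convexity, $D(W_u\|Q)\le p_\ell\ln(1/Q(u))\le c$, so that $C\le c$.

Let the messages be the strings of length $\ell=\lceil nR/\ln2\rceil$. The sender repeats the message $n$ times, and the receiver reports the first output of length $\ell$. The error probability is at most
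$$(1-p_\ell)^n+\frac n{\ell(\ell+1)}\;\longrightarrow\;e^{-c/R}. \tag{18}$$
Comparison with (14) for $R>c$ forces $C=\tau=c$. It follows that
$$\lim_{n\to\infty}\varepsilon_n(R)=e^{-C/R}\quad(R>C),\qquad\quad C_\varepsilon=\frac C{\ln(1/\varepsilon)}\quad(1/e\le\varepsilon<1).$$

To obtain other values of $\tau$, use the lottery channel in parallel with a finite channel of capacity $c_0$. The product has capacity $C=c+c_0$. The log-likelihood ratio $Z_u$ of $W_u$ against $Q$ is positive only when the output is $u$, so for $T\ge0$
$$\mathbf E(Z_u-T)_+\le(p_\ell+Q(u))\big(\ln(1/Q(u))-T\big)_+\le c+e^{-T}.$$
Against a uniform reference distribution, the finite channel adds a term that is bounded from above. Hence $\tau\le c$ by Lemma 3. Coding separately on the two components, and using (18), we find that
$$\limsup_{n\to\infty}\varepsilon_n(R)\le e^{-c/(R-c_0)}=e^{-c/(R-C+c)}\qquad(R>C).$$
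So $\tau=c$, and the first inequality in (14) is an equality for all $R>C$. For $\tau=0$ it is trivially an equality.

### B. The threshold $1/e$ does not survive feedback

Consider the lottery channel again, and let $R>c$. Fix $0<c'<c$ and $0=t_0<t_1<\dots<t_r=1$, and let round $j$ end at time $\lfloor nt_j\rfloor$. The message consists of $\ell=\lceil nR/\ln2\rceil$ bits. We use a strategy that resembles bold play in gambling [24].

In round $j$, if no earlier round has succeeded, the sender repeats the first
$$\ell_j=\ell-\lfloor n(1-t_j)c'/\ln2\rfloor$$
bits of the message. The round *succeeds* if an output of length $\ell_j$ appears, and the receiver then takes the first such output to be these bits. After a success, all remaining channel uses carry the remaining $\ell-\ell_j$ bits by an ordinary code. Its error probability vanishes, because its rate is at most $c'<C$.

Each $\ell_j$ is at least $n(R-c)/\ln2$. So the probability that a string drawn from $Q$ has the length that the receiver is waiting for is $O(1/n)$ in total. Apart from this, an error requires that no round delivers its input. Letting $n\to\infty$ and then $c'\uparrow c$, we see that the optimal error probability with $r$ rounds is asymptotically at most
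$$\exp\Big(-\sum_{j=1}^r\frac{c\,(t_j-t_{j-1})}{R-c+c\,t_j}\Big). \tag{19}$$

Take $t_j=\theta^{r-j}$ for $j\ge1$, where $0<\theta<1$. As $R\downarrow c$ and then $\theta\downarrow0$, the sum in (19) tends to $r$. Hence, for every $\varepsilon>e^{-r}$, some rate above capacity is achievable in $r$ rounds. By (12) this is impossible on any channel for $\varepsilon<e^{-r}$, so the threshold $e^{-r}$ is sharp.

Alternatively, take $t_j=j/r$ and let $r\to\infty$. Then the sum tends to $\ln(R/(R-c))$, so (19) tends to $1-C/R$. This matches Fano's inequality (1), which remains valid with feedback. With unrestricted feedback, the $\varepsilon$-capacity of the lottery channel is therefore $C/(1-\varepsilon)$. In particular, feedback increases its $\varepsilon$-capacity for every $\varepsilon\in(0,1)$, and there is no medium converse with feedback.

### C. Both correction terms in (4) are needed

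First consider uncoded transmission over a binary symmetric channel with crossover probability $\varepsilon/n$. The error probability is at most $\varepsilon$, and
$$\ln M=n\ln2\ge nC+\varepsilon\ln(n/\varepsilon).$$
So a term of order $\ln n$ cannot be avoided.

Secondly, fix $n$ and $\varepsilon$. Let $\Psi_n(\varepsilon)$ be the upper limit, as $C\to\infty$, of the supremum of $(\ln M)/C$ over all channels of capacity $C$ and all codes with error probability at most $\varepsilon$. By (11),
$$\Psi_n(\varepsilon)\le\max\Big\{n+1,\ \frac1{1-\varepsilon^{1/n}}\Big\}.$$
An erasure channel with $M$ inputs and erasure probability $\varepsilon^{1/n}$ has capacity $(1-\varepsilon^{1/n})\ln M$, and its repetition code has error probability at most $\varepsilon$. Hence
$$\Psi_n(\varepsilon)=\frac1{1-\varepsilon^{1/n}}\qquad\text{for }\Big(\frac n{n+1}\Big)^n\le\varepsilon<1,$$
and in this range the coefficient of $C$ in (11) is optimal at every block length.

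For smaller $\varepsilon$, let the sender choose at each use between a noiseless channel and an erasure channel with erasure probability $\varepsilon$. Take their outputs to be disjoint and both capacities to be $c+O(1)$, so that also $C=c+O(1)$. Using the first channel $n-1$ times and the second once shows that
$$n+\frac\varepsilon{1-\varepsilon}\le\Psi_n(\varepsilon)\le n+1.$$
So an extra term proportional to $C$ is needed as well. We have not determined its exact coefficient in this range.

## VII. Summary

We have determined the best asymptotic converse to the coding theorem that holds for all memoryless channels. At rate $R>C$ the error probability is asymptotically at least $e^{-C/R}$, so the $\varepsilon$-capacity equals the capacity up to $\varepsilon=1/e$, and in general no further. With feedback in $r$ rounds the threshold is $e^{-r}$, and with unrestricted feedback only Fano's bound remains.

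Theorems 1 and 2 give bounds at every block length that involve nothing but Kullback-Leibler divergence. Beyond the threshold $1/e$, Rényi divergences of orders just below $1$ take over. They yield the formula for the $\varepsilon$-capacity in Theorem 3, and the parameter $\tau$ in Theorem 4 that interpolates between the strong converse and the worst case.
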